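# Sharp Minimax Rates for 3D Point Cloud Signals through Domain Decomposition with One or More Bits per Worker

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Large 3D point clouds can be smoothed by dividing the domain into tetrahedra and assigning each one to a separate worker. Wang et al. (2025) obtained the optimal nonparametric rate for such a scheme when workers share buffer data and transmit real-valued spline coefficients. This article determines the minimax rate when workers share no data and transmit a prescribed number of bits. We assume $n$ independent observations, a quasi-uniform triangulation with $N\le n$ tetrahedra, a design density bounded away from zero and infinity, and a bounded error moment of some order above two. For a signal of smoothness $\alpha$ and $b\ge1$ bits per worker, a one-round protocol with a shared random seed has $L_2$ error of order $n^{-\alpha/(2\alpha+3)}+(Nb)^{-\alpha/3}$ and uniform error of order $(\log n/n)^{\alpha/(2\alpha+3)}+(Nb)^{-\alpha/3}$. Under Gaussian errors, no protocol has a better rate, even with interaction. The result extends to unequal budgets and all $L_q$ losses. In particular, one bit per worker gives both of Stone's optimal rates once $N\gtrsim n^{3/(2\alpha+3)}$. We also give two one-bit variants. The first returns a smooth spline when the spline space has full approximation order. The second adapts to unknown smoothness when $N$ exceeds the threshold for the lowest smoothness by a logarithmic factor.

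**KEYWORDS:** Communication constraints; Complex 3D data; Distributed learning; Minimax rate; Trivariate spline

## 1. Introduction

Medical scanners and depth sensors record noisy measurements at millions of locations in irregular three-dimensional (3D) regions. When these data are stored on many processors, the cost of recovering the signal depends on how much the processors must communicate. We study this cost in the model

$$Y_i=m(\mathbf X_i)+\sigma(\mathbf X_i)\varepsilon_i,\qquad \mathbf X_i\in\Omega\subset\mathbb R^3,\quad i=1,\dots,n,\tag{1}$$

where the pairs $(\mathbf X_i,\varepsilon_i)$ are independent and identically distributed and $m$ is unknown.

Splines over triangulations accommodate the shape of $\Omega$; see Li et al. (2024) for trivariate smoothing and Pyeon, Lim, and Jeong (2026) for adaptive bivariate smoothing. They also lend themselves to domain decomposition (DDC) (Lai and Schumaker 2009). In the nonparametric distributed (NPD) method of Wang et al. (2025), each worker fits a spline of degree $d$ on one tetrahedron of a triangulation $\triangle$ together with a surrounding buffer. A master then combines the coefficients. For $m\in\mathcal W^{d+1,\infty}(\Omega)$, their Theorem 2 states that

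$$\|\widehat m^{\rm D}-m\|_2=O_P\Big\{|\triangle|^{d+1}+\Big(\frac1{n|\triangle|^3}\Big)^{1/2}\Big\},\qquad \|\widehat m^{\rm D}-m\|_\infty=O_P\Big\{|\triangle|^{d+1}+\Big(\frac{\log n}{n|\triangle|^3}\Big)^{1/2}\Big\}.\tag{2}$$

Each bound reaches the optimal rate of Stone (1982) at a particular mesh size. The messages are real vectors, and rounding them to the required accuracy costs of order $\log n$ bits per coefficient.

Minimax theory under bit constraints has concentrated on machines that hold identically distributed data (Zhu and Lafferty 2018; Szabó and van Zanten 2020; Cai and Wei 2022; Zaman and Szabó 2022; Yuan, Guo, and Huang 2025). In the univariate settings of the first two papers, the optimal rate requires about $n^{1/(2\alpha+1)}$ bits from *each* machine, up to logarithmic factors. A single encoder holding all the data needs only that many bits in total (Zhu and Lafferty 2015). The closest spatial results concern sensor networks. Wang and Ishwar (2009) treat binary sensors that each take one bounded measurement at a known location. Kumar, Ishwar, and Ramchandran (2011) trade sensor density against precision for bandlimited fields.

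In this article we show that, under DDC with equal budgets, the minimax rate depends only on $n$ and the *total* number of bits. This holds for every number of workers up to $n$, with no extra logarithmic factor, although the master never sees the design points. We also find the rate for unequal budgets. As a consequence, one bit per worker and no buffer suffice for the bounds in (2), and their stochastic terms can be replaced by Stone's rates. To our knowledge, these results are new.

Several ingredients are borrowed. Coding a smooth function through its deviations from polynomial predictions goes back to Kolmogorov and Tikhomirov (1959). Decoding with side information is due to Wyner and Ziv (1976), and periodic quantizers serve related purposes in Boufounos (2012), Mayekar, Suresh, and Tyagi (2021), and Cai and Wei (2024). Lau and Scarlett (2025) treat heavy tails over dyadic scales in one-bit mean estimation. We recall the telescoping of periodic residues from later work on the noninteractive version of their problem, but cannot supply a reference. We also use medians of means (Nemirovsky and Yudin 1983) and the selection rule of Lepskii (1991). No novelty is claimed for these devices. Our contribution is the spatial protocol that combines them without loss in rate, and the resulting minimax theorem.

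Section 2 introduces the setting and the building blocks. Section 3 presents the protocol and its properties, and Section 4 concludes. All proofs appear in the supplementary material that follows.

## 2. An Overview of the Building Blocks

### 2.1. From Point Clouds to Protocols

Let $\Omega$ be a compact polyhedron with Lipschitz boundary, scaled to lie in a half-open cube of diameter one. Let $\triangle=\{T_1,\dots,T_N\}$ be a triangulation of $\Omega$ with longest edge $t=|\triangle|$. Each point on a shared face is assigned to one tetrahedron. We write $\mathcal P_d$ for the polynomials of degree at most $d$, and $\mathcal S_d^r(\triangle)$ for the $\mathcal C^r$ splines of degree $d$ over $\triangle$.

We call $\triangle$ *$\beta$-quasi-uniform* if every $T_j$ contains a ball of radius $t/\beta$. In that case $N\asymp t^{-3}$. Shrinking an inscribed ball of a tetrahedron toward $x$ shows that, for some $c_0=c_0(\Omega,\beta)>0$, each of the sets

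$$\Omega\cap B(x,h)\quad(x\in\Omega,\ h\le1),\qquad T_j\cap B(x,h)\quad(x\in T_j,\ h\le t)\tag{3}$$

contains an open ball of radius $c_0h$.

Worker $j$ holds the observations with $\mathbf X_i\in T_j$ and has a budget of $b_j\ge1$ bits. All parties know $n$, $\triangle$, the budgets, and a random seed independent of the data. In a *one-round protocol*, each worker sends at most $b_j$ bits computed from its data and the seed. In an *interactive protocol*, bits are written one at a time on a public board. The board and the seed determine who writes next, and worker $j$ writes at most $b_j$ times. In both cases the master computes the estimator from the bits and the seed.

### 2.2. Local Statistics

Given $v,w>0$, divide $V_1,\dots,V_M$ into blocks of length $\lceil8v/w^2\rceil$ and discard the remainder. Let $\mathrm{MoM}_{v,w}$ be the median of the block averages, or zero if there is no block.

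Put $\nu=\dim\mathcal P_d$. Inside the unit ball, fix disjoint balls $B(\zeta_i,\theta_0)$, $1\le i\le\nu$, such that any choice of one point from each is unisolvent for $\mathcal P_d$, with uniformly bounded Lagrange polynomials. Sufficiently small balls around a unisolvent set have this property. For a ball $\mathcal B\subset\Omega$ of radius $\rho$, the corresponding scaled balls in $\mathcal B$ are its *cells*, and their centers are its *anchors*.

Each worker first retains each observation independently with probability $1/2$. If the design density is at least $c_f$, the expected number of retained points in a cell is at least $\mu=(2\pi/3)c_fn(\theta_0\rho)^3$. Set $S=1$ if every cell contains at least $M=\lceil\mu/2\rceil$ retained points, and $S=0$ otherwise.

Fix a target $x\in\Omega$. When $S=1$, let $Z_i$, $1\le i\le M$, be the value at $x$ of the polynomial that interpolates the $i$th retained observation of each cell. Define

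$$\bar Z=M^{-1}\sum_{i=1}^MZ_i,\qquad Z^{(w)}=\mathrm{MoM}_{v,w/2}(Z_1,\dots,Z_M),$$

where $v$ is the constant variance bound in the proof of Lemma 2. Both statistics are zero when $S=0$.

### 2.3. Two Codes with Side Information

In both codes, the decoder holds a guess $y_0$ that the encoders do not know.

*The cyclic code.* Fix an integer $K\ge8$ and a step $w>0$. The $i$th bit of a number $y$ is

$$\chi_i(y)=\lfloor(y-iw)/(Kw)\rfloor\bmod2,\qquad 0\le i<K.$$

Let $\tau_i$ be the unique jump of $\chi_i$ in $[y_0-Kw/2,\,y_0+Kw/2)$. From the bits $\chi_i(y_i)$, which may come from different numbers $y_i$, the decoder returns

$$\widehat y=\min_i\tau_i+w\,\#\{i:\chi_i(y_i)=\chi_i(\tau_i)\}.\tag{4}$$

*The unbiased code.* For $s,\varsigma>0$, Lemma 4 constructs a random set $G\subset\mathbb R$ and a random function $W$ such that, for all $y,y_0$,

$$\mathrm E\{W(y_0)1_G(y)\}=y-y_0,\qquad \mathrm E\{W^2(y_0)1_G(y)\}\le C_\varsigma s^2\{1+(|y-y_0|/s)^{2+\varsigma}\}.\tag{5}$$

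The encoder sends the single bit $1_G(y)$. Each worker uses an independent copy of $(G,W)$ drawn from the seed.

## 3. Nonparametric Distributed Learning with Bit Budgets

### 3.1. DDC-based Protocol

The master reconstructs $m$ from coarse scales to fine ones. At each scale it improves its current prediction by a constant factor, which takes few bits even when the prediction is already very accurate.

Fix $0<\alpha\le d+1$. The constants $K,A,\theta,D,\eta,\Gamma,C_0$ below are chosen in Section 3.3. Put

$$h_l=2^{-l},\qquad a_l=Ah_l^\alpha,\qquad s=(nt^3)^{-1/2},\qquad h_*=n^{-1/(2\alpha+3)},\qquad h_\infty=(\log n/n)^{1/(2\alpha+3)}.$$

*The tree.* Subdivide the cube containing $\Omega$ dyadically, so that the cubes of generation $l$ have diameter $h_l$. Let $J$ be the largest $l\ge0$ with $h_l\ge\max(Dt,h_*)$. Let $J_j$ be the largest $i\ge0$ with $C_08^i\le b_j-1$ and $2^{-i}t\ge h_*$. Either index is zero if no integer qualifies.

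- The *shared nodes* of depth $l\le J$ are the nonempty intersections of $\Omega$ with cubes of generation $l$.
- The *private nodes* of worker $j$ at depth $J+i$, $1\le i\le J_j$, are the nonempty intersections of $T_j$ with cubes of generation $i+\lceil\log_2(1/t)\rceil$.

The parent of a node is the node of the preceding depth that contains it.

For a node $Q$, let $h_Q$ be the diameter of its cube, fix $x_Q\in Q$, and put $Q^+=\Omega\cap B(x_Q,2h_Q)$. By (3), choose a ball $\mathcal B_Q\subset\Omega\cap B(x_Q,h_Q)$ of radius $c_0h_Q$, lying in $T_j$ if $Q$ is private to worker $j$. Let $I_Q$ denote polynomial interpolation at the anchors of $\mathcal B_Q$. A *task* is a nonroot node together with one of these anchors.

*Teams.* Fix $\lambda\ge2$ and a translate of the lattice $\lambda t\mathbb Z^3$. Distinct lattice points in $\Omega$ belong to distinct workers. Cut the lattice lines parallel to the first axis into runs of $K$ consecutive points. A run contained in $\Omega$ defines a *team* of workers, and its first point is the *site* of the team.

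A shared task $(Q,z)$ of depth $l$ receives $M_l$ teams with sites in $B(z,\theta h_l)$, where

$$M_l=\lceil\eta\pi_l(h_l/t)^3\rceil,\qquad \pi_l=\frac{h_*}{h_l}+\frac{h_\infty}{h_l}1\{h_l\ge h_\infty\}.\tag{6}$$

No team serves two tasks; Lemma 5 shows that this can be arranged. Each team member uses the data in a fixed ball of radius $c_0t$ within its own tetrahedron.

*Tasks.* Consider a task $(Q,z)$ of depth $l$. Let $p$ be the master's polynomial at the parent, and write $a=a_{l-1}$ and $w=4a/K$. The residual $e(z)=m(z)-p(z)$ is estimated by one of three rules.

**(P)** If $Q$ is private, its worker computes $Z^{(w)}$ from $\mathcal B_Q$ with target $z$ and sends all $K$ cyclic bits. The master decodes with guess $p(z)$ and subtracts $p(z)$.

**(C)** If $Q$ is shared and $a\ge\Gamma s$, member $i$ of a team with site $x$ computes $Z^{(w)}$ with target $x$ and sends its $i$th cyclic bit. The master decodes with guess $p(x)$, subtracts $p(x)$, and takes the median over the teams.

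**(U)** If $Q$ is shared and $a<\Gamma s$, the first member of a team with site $x$ sends $S\,1_G(\bar Z)$, computed with target $x$. For each $\gamma\in w\mathbb Z\cap[-2a,2a]$, the master forms

$$V(\gamma)=W\{p(x)+\gamma\}\,S\,1_G(\bar Z).$$

It returns the largest $\gamma$ for which $\mathrm{MoM}_{v_l,c_1w}$ of these $M_l$ values is positive, or zero if there is none. The numbers $c_1$ and $v_l$ are specified in Section 3.3.

> **Algorithm 1: DDC learning with bit budgets.**
>
> **Step 1.** Construct the tree and assign the teams. This step uses no data.
>
> **Step 2.** All workers send the bits prescribed by (P), (C), and (U) simultaneously.
>
> **Step 3.** The master sets $p_\Omega=0$ and descends the tree. At a node $Q$ of depth $l$, it clips each estimated residual to $[-a_{l-1},a_{l-1}]$, calls the result $\widehat e$, and sets $p_Q=p+I_Q\widehat e$.
>
> **Output.** $\widetilde m(x)=p_Q(x)$, where $Q$ is the deepest node containing $x$.

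No transmitted bit depends on $p$, so the protocol has one round.

### 3.2. Asymptotic Properties of the Estimators

Let $\mathcal F(\alpha,L)$ consist of the functions $m$ with $|m|\le L$ such that, for every $z\in\Omega$, some $m_z\in\mathcal P_d$ satisfies

$$|m(x)-m_z(x)|\le L|x-z|^\alpha\qquad\text{for all }x\in\Omega.$$

These classes decrease as $\alpha$ increases. By the extension theorem of Stein (1970) and Taylor's formula, every bounded subset of $\mathcal W^{d+1,\infty}(\Omega)$ lies in some $\mathcal F(d+1,L)$. With Lebesgue norms on $\Omega$, define

$$\mathcal R_q(\widehat m)=\sup_{m\in\mathcal F(\alpha,L)}(\mathrm E\|\widehat m-m\|_q^q)^{1/q}\quad(1\le q<\infty),\qquad \mathcal R_\infty(\widehat m)=\sup_{m\in\mathcal F(\alpha,L)}\mathrm E\|\widehat m-m\|_\infty.$$

The corresponding rates are

$$\psi_q=n^{-\alpha/(2\alpha+3)}+\Big\{\frac1N\sum_{j=1}^N(Nb_j)^{-\alpha q/3}\Big\}^{1/q},\qquad \psi_\infty=\Big(\frac{\log n}n\Big)^{\alpha/(2\alpha+3)}+\big(N\min_jb_j\big)^{-\alpha/3}.$$

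We use the following assumptions.

**(A1)** The density $f$ of $\mathbf X$ satisfies $0<c_f\le f\le C_f<\infty$ on $\Omega$.

**(A2)** $\mathrm E(\varepsilon\mid\mathbf X)=0$, and $\mathrm E\{|\sigma(\mathbf X)\varepsilon|^{2+\varsigma}\mid\mathbf X\}\le C_\sigma^{2+\varsigma}$ for some $\varsigma>0$.

**(A3)** The triangulation is $\beta$-quasi-uniform, $N\le n$, and $n\ge3$.

**(A4)** For a constant $C$ independent of $n$ and every $g\in\mathcal W^{d+1,\infty}(\Omega)$, the uniform distance from $g$ to $\mathcal S_d^r(\triangle)$ is at most $C|\triangle|^{d+1}|g|_{d+1,\infty,\Omega}$.

Assumptions (A1)–(A3) are weaker than those behind (2), which require $\varsigma>1/2$ and $N\asymp n^{\eta'}$ with $\eta'<\varsigma/(2+\varsigma)$. Assumption (A4) is needed only to return a smooth spline. It holds for $r=0$ and $d\ge1$ by Lagrange interpolation; for $d\ge8r+1$, see Lai and Schumaker (2007).

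**Theorem 1.** *Suppose that (A1)–(A3) hold and $0<\alpha\le d+1$. For all budgets $b_1,\dots,b_N\ge1$, Algorithm 1 respects the budgets and satisfies*

$$\mathcal R_q(\widetilde m)\le C\psi_q,\qquad 1\le q\le\infty.$$

*The constant depends only on $q,\Omega,\beta,d,\alpha,L,c_f,C_\sigma,\varsigma$, and $\lambda$. The protocol does not depend on $q$.*

**Theorem 2.** *Suppose that (A1) and (A3) hold, $\sigma$ is a positive constant, and $\varepsilon$ is standard normal and independent of $\mathbf X$. Every estimator produced by an interactive protocol with budgets $b_1,\dots,b_N\ge1$ satisfies*

$$\mathcal R_q(\widehat m)\ge c\psi_q,\qquad 1\le q\le\infty,$$

*where $c>0$ does not depend on $n$, $N$, or the budgets.*

**Corollary 1.** *In the setting of Theorem 2, let every budget equal $b$. The minimax risk has order*

$$n^{-\alpha/(2\alpha+3)}+(Nb)^{-\alpha/3}\quad(q<\infty),\qquad(\log n/n)^{\alpha/(2\alpha+3)}+(Nb)^{-\alpha/3}\quad(q=\infty).$$

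*Stone's rate is therefore attainable exactly when $Nb\gtrsim n^{3/(2\alpha+3)}$ for $q<\infty$, and exactly when $Nb\gtrsim(n/\log n)^{3/(2\alpha+3)}$ for $q=\infty$.*

Algorithm 1 uses $L,c_f,C_\sigma$, and $\varsigma$. The next result removes this knowledge and restores smoothness across the faces, so it can be compared directly with (2).

**Theorem 3.** *Suppose that (A3) and (A4) hold. There is a one-round protocol with one bit per worker, depending only on $n,\triangle,\beta,d,r$, whose output $\widehat m\in\mathcal S_d^r(\triangle)$ has the following property. For every fixed model satisfying (A1), (A2), and $m\in\mathcal W^{d+1,\infty}(\Omega)$,*

$$\|\widehat m-m\|_2=O_P\big\{|\triangle|^{d+1}+n^{-(d+1)/(2d+5)}\big\},$$

$$\|\widehat m-m\|_\infty=O_P\big\{|\triangle|^{d+1}+(\log n/n)^{(d+1)/(2d+5)}\big\}.$$

*Without (A4), the same bounds hold for a piecewise polynomial output.*

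**Remark 1.** These rates are never slower than those in (2), because Stone's rates are the minima over $|\triangle|$ of the expressions there. Both are optimal throughout $n^{3/(2d+5)}\lesssim N\le n$. In (2), the $L_2$ bound is optimal only at the lower end of that range, and no single mesh size makes both bounds optimal.

**Theorem 4.** *Suppose that (A1)–(A3) hold, $0<\alpha_0\le d+1$, and $N\ge n^{3/(2\alpha_0+3)}\log n$. There is a one-round protocol with one bit per worker whose output satisfies, simultaneously for all $\alpha\in[\alpha_0,d+1]$,*

$$\mathcal R_2(\widehat m)\le Cn^{-\alpha/(2\alpha+3)},\qquad\mathcal R_\infty(\widehat m)\le C(\log n/n)^{\alpha/(2\alpha+3)}.$$

*The protocol uses $\alpha_0,L,c_f,C_\sigma,\varsigma$, but not $\alpha$.*

**Remark 2.** By Corollary 1, the condition on $N$ in Theorem 4 is necessary up to the logarithm. The proof of Theorem 2 also covers overlapping subregions, with $b_j$ replaced by the total budget of the workers who see $T_j$. With equal budgets, a fixed number of buffer layers therefore cannot improve the rate.

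### 3.3. Implementation Details

Let $\Lambda\ge1$ bound the norm of $I_Q$ from anchor values to $L_\infty\{B(x_Q,2h_Q)\}$. It depends only on $d$ and $c_0$. Set $K=\lceil24\Lambda2^{d+1}\rceil$, so that at depth $l$

$$3w\le a_l/(2\Lambda).\tag{7}$$

The remaining constants are chosen in the following order, subject to the conditions stated in the proofs of Lemmas 5 and 6:

1. $A$ is a large multiple of $L$.
2. $\theta\le c_0\theta_0$ is small.
3. $D\ge1$ is large and $\eta$ is small.
4. $\Gamma$ and $C_0$ are large.

In rule (U), $c_1>0$ is a lower bound for $\mathrm P(S=1)$ on a ball of radius $c_0t$. It exists by Lemma 2, since $nt^3\ge Nt^3\ge\mathrm{vol}(\Omega)$. We take $v_l=Cs^2\{1+(a_{l-1}/s)^{2+\varsigma}\}$ with $C$ large.

None of these constants depends on $n$, $N$, or the budgets. They can be chosen uniformly over $\alpha\in[\alpha_0,d+1]$.

## 4. Conclusions and Discussion

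Under (A1)–(A3), a spatially divided point cloud can be summarized by as little as one bit per worker at the best rate that its budget permits. In the Gaussian model, interaction cannot improve that rate.

The results concern a new estimator and do not sharpen the analysis of the penalized NPD estimator itself. We have not optimized the constants, and we report no numerical study. We leave open whether the shared seed can be removed, and what adaptation costs when the budget is too small for Stone's rate.

## Supplementary Material: Proofs

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, $N$, or the budgets.

### S.1. Poissonization and Local Statistics

The retained sample size is $\mathrm{Binomial}(n,1/2)$. The ratio of its probability at $i$ to the $\mathrm{Poisson}(n/2)$ probability at $i$ equals

$$\mathrm P\{\mathrm{Poisson}(n/2)=n-i\}\big/\mathrm P\{\mathrm{Poisson}(n)=n\}.$$

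By Stirling's formula, this ratio is bounded by an absolute constant. It therefore suffices to prove Theorems 1 and 4 with a Poisson retained sample size. We use that model in Lemmas 2 and 6 and in the proofs of those two theorems. In it, data in disjoint regions are independent.

**Lemma 1.** *Let $V_1,\dots,V_M$ be independent, with variances at most $v$ and means at least $y$. Then*

$$\mathrm P(\mathrm{MoM}_{v,w}\le y-w)\le2\exp\{-M\min(1,w^2/v)/36\}.$$

*The symmetric statement holds for means at most $y$.*

*Proof.* By Chebyshev's inequality, each block average is at most $y-w$ with probability at most $1/8$. With $H$ blocks, Hoeffding's inequality bounds the probability that at least half of them are this small by $e^{-H/4}$. Finally, $H\ge M\min(1,w^2/v)/9-1$. ∎

**Lemma 2.** *Let $m\in\mathcal F(\alpha,L)$, let $\mathcal B$ have radius $\rho$, and let the target $x$ lie within $R\rho$ of its center. There is a constant $C_R$, depending only on $R$ and $d$, such that the following hold.*

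(i) *$\mathrm P(S=1)\ge(1-e^{-\mu/8})^\nu$.*

(ii) *Conditionally on any retained design with $S=1$,*

$$|\mathrm E\bar Z-m(x)|\le C_RL\rho^\alpha,\qquad\mathrm E|\bar Z-\mathrm E\bar Z|^{2+\varsigma}\le C(n\rho^3)^{-(2+\varsigma)/2}.$$

(iii) *If $2C_RL\rho^\alpha\le w\le A$, then $\mathrm P\{|Z^{(w)}-m(x)|>w\}\le C\exp(-cn\rho^3w^2)$.*

*Proof.* The cell counts are independent Poisson variables with means at least $\mu$, so (i) follows from the Chernoff bound.

Condition on a design with $S=1$. The $Z_i$ are then independent. Each is a combination of $\nu$ responses, with weights that reproduce $\mathcal P_d$ and are bounded in terms of $R$ and $d$. Subtracting $m_x$ gives $|\mathrm EZ_i-m(x)|\le C_RL\rho^\alpha$. By (A2), the centered moments of order $2+\varsigma$ are bounded, and so the variances are at most a constant $v$. The Marcinkiewicz–Zygmund inequality and $M\ge cn\rho^3$ give (ii).

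For (iii), apply Lemma 1 on both sides and add $\mathrm P(S=0)\le\nu e^{-\mu/8}$. ∎

### S.2. The Codes

**Lemma 3.** *If $|y-y_0|\le Kw/4$ and $|y_i-y|\le w$ for all $i$, then (4) satisfies $|\widehat y-y|\le2w$.*

*Proof.* Since $K\ge8$, we have $|y_i-y_0|\le Kw/2-w$, and hence $|y_i-\tau_i|<Kw$. Thus $\chi_i(y_i)=\chi_i(\tau_i)$ exactly when $y_i\ge\tau_i$.

The $\tau_i$ are $K$ consecutive multiples of $w$, and their convex hull contains $[y-w,y+w]$. On that hull, the function $F(u)=\min_i\tau_i+w\#\{i:\tau_i\le u\}$ satisfies $u<F(u)\le u+w$. The claim follows from $F(y-w)\le\widehat y\le F(y+w)$. ∎

**Lemma 4.** *There is a pair $(G,W)$ satisfying (5).*

*Proof.* By scaling, take $s=1$. For $k\ge0$ and $u,u'\in\{0,1/2\}$, define

$$R_{k,u}(y)=2^k\operatorname{frac}(2^{-k}y-u),\qquad R_{-1,u}=0,\qquad H_{k,u,u'}=R_{k,u}-R_{k-1,u'}.$$

Then $|H_{k,u,u'}|\le2^k$. Given $y_0$, choose $u_k$ with $\operatorname{frac}(2^{-k}y_0-u_k)\in[1/4,3/4)$, and set $u_{-1}=0$. With this choice,

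$$R_{k,u_k}(y)-R_{k,u_k}(y_0)=y-y_0\qquad\text{whenever }|y-y_0|<2^{k-2}.$$

Put $\Delta_k=H_{k,u_k,u_{k-1}}(y)-H_{k,u_k,u_{k-1}}(y_0)$. It follows that $\Delta_k=0$ when $k\ge1$ and $2^k>8|y-y_0|$. By telescoping, $\sum_k\Delta_k=y-y_0$.

Draw $k$ with probability $\mathsf p_k\propto2^{-\varsigma k}$. Given $k$, draw $u,u'\in\{0,1/2\}$, $\xi\in\{0,1\}$, and $U\in[-2^k,2^k]$ uniformly and independently. Set

$$\phi(y)=1\{H_{k,u,u'}(y)\ge U\},\qquad G=\{y:\phi(y)\ne\xi\},$$

$$W(y_0)=2^{k+4}\mathsf p_k^{-1}(1-2\xi)\,1\{u=u_k,\ u'=u_{k-1},\ \xi=\phi(y_0)\}.$$

Given $k$ and $U$, the last event has probability $1/8$. On it, $(1-2\xi)1_G(y)=\phi(y)-\phi(y_0)$. This difference has mean $\Delta_k/2^{k+1}$ over $U$, which gives the first identity in (5). It also vanishes identically when $\Delta_k=0$. The second moment is therefore at most

$$C\sum_{k:\Delta_k\ne0}4^k/\mathsf p_k\le C_\varsigma(1+|y-y_0|^{2+\varsigma}).\qquad∎$$

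### S.3. Feasibility

**Lemma 5.** *The teams can be assigned as in (6), and the budgets are respected. Every node $Q$ of depth $l$ has $h_l\ge h_*$ and $h_l/(4D)\le h_Q\le h_l$. There are at most $Cn$ nodes, and*

$$h_{J+J_j}\le C(h_*+tb_j^{-1/3}).\tag{8}$$

*Proof.* For a shared task of depth $l$, the ball $B(z,\theta h_l)$ lies in $\mathcal B_Q$, and $h_l\ge Dt$. For large $D$, this ball contains at least $c_2(h_l/t)^3$ complete teams, where $c_2$ does not depend on $D$ or $\eta$.

Serve the tasks in order of decreasing depth. At each depth $k\ge l$, at most $C(h_l/h_k)^3$ tasks have balls meeting $B(z,\theta h_l)$. Since $\sum_{k\le J}\pi_k\le4$, their total demand, including that of the present task, is at most

$$C\sum_{k=l}^J(h_l/h_k)^3M_k\le C(h_l/t)^3(2D^{-3}+4\eta).$$

This is below $c_2(h_l/t)^3$ for large $D$ and small $\eta$, so enough unassigned teams remain.

Each worker thus sends at most one bit for shared tasks. Worker $j$ has at most $C8^i$ private nodes of depth $J+i$, each costing $\nu K$ bits. When $J_j\ge1$, their total cost is at most $C_08^{J_j}\le b_j-1$, provided $C_0$ is large.

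The definition of $J$ gives $\max(t,h_*)\le h_J<2\max(Dt,h_*)$. If a private node exists, then $t\ge h_*$, so $t\le h_J<2Dt$. This gives the bounds on $h_l$ and $h_Q$, and shows that there are at most $Ch_*^{-3}\le Cn$ nodes. Finally, the definition of $J_j$ implies that $2^{-J_j}\le Cb_j^{-1/3}$ or $2^{-J_j}t<2h_*$. Either inequality gives (8). ∎

### S.4. One Refinement Step

Call a node $Q$ of depth $l$ *accurate* if $|m-p_Q|\le a_l$ on $Q^+$. The root is accurate because $A\ge L$. Say that $Q$ *fails* if its parent is accurate and $Q$ is not. Put $E_l=\pi_lnh_l^{2\alpha+3}$.

**Lemma 6.** *A node of depth $l$ fails with probability at most $Ce^{-cE_l}$. For shared nodes, this also holds conditionally on all bits and seeds used at smaller depths, and the failures at depth $l$ are then conditionally independent.*

*Proof.* Suppose that the parent $Q'$ is accurate. Since $h_Q\le h_{Q'}/2$, we have $Q^+\subset(Q')^+$. Hence $e=m-p$ satisfies $|e|\le a$ on $Q^+$.

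It is enough to estimate $e$ within $3w$ at every anchor. Indeed, clipping cannot increase these errors, and $p_Q=I_Qm+I_Q(\widehat e-e)$. Comparing $m$ with $m_{x_Q}$ and using (7), we obtain

$$|m-p_Q|\le(1+\Lambda)L(2h_Q)^\alpha+3\Lambda w\le a_l\quad\text{on }Q^+$$

when $A$ is large.

We next bound the oscillation of $e$ near an anchor $z$. For large $A$, the polynomial $m_z-p$ is bounded by $2a$ on $\mathcal B_Q$. Markov's inequality for polynomials bounds its gradient there by $Ca/h_Q$, with $C=C(d,c_0)$. Taking $A$ large and then $\theta$ small gives

$$|e(x)-e(z)|\le Lh_Q^\alpha+C\theta a\le w/2,\qquad x\in B(z,\theta h_Q).\tag{9}$$

The bias bound $C_RL\rho^\alpha$ of Lemma 2 is also at most $w/2$. For private tasks, $R=1$, and this holds by the choice of $A$. For shared tasks, $R=(K\lambda+1)/c_0$ and $w\ge4A(Dt)^\alpha/K$, so it holds by the choice of $D$.

*Rule (P).* By Lemma 3, the task succeeds whenever $|Z^{(w)}-m(z)|\le w$. This event does not involve $p$. By Lemmas 2 and 5, its complement has probability at most $C\exp(-cnh_l^{2\alpha+3})$. This suffices because $\pi_l\le2$.

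Distinct shared tasks use distinct workers. We may therefore condition on everything used at smaller depths, which fixes $p$ and gives the asserted independence. Note also that

$$M_la^2/s^2\ge\eta A^2E_l.\tag{10}$$

*Rule (C).* Call a team bad if some member has $|Z^{(w)}-m(x)|>w$. Teams are bad independently, each with probability at most $\delta=C\exp(-ca^2/s^2)$. By Lemma 3 and (9), every other team returns a value within $3w$ of $e(z)$.

Choose $\Gamma$ so large that $a\ge\Gamma s$ implies $4\delta\le\exp\{-ca^2/(2s^2)\}$. The probability that at least half the teams are bad is at most $(4\delta)^{M_l/2}$. By (10), this is at most $e^{-cE_l}$.

*Rule (U).* By (5), Lemma 2(ii), and (9),

$$\mathrm EV(\gamma)=\mathrm P(S=1)\{e(z)-\gamma+\Delta\},\qquad|\Delta|\le w.$$

Since $|m(x)-p(x)-\gamma|\le3a$, (5) and Lemma 2(ii) also give $\mathrm EV^2(\gamma)\le v_l$. All the means are at least $c_1w$ when $\gamma\le e(z)-2w$, and at most $-c_1w$ when $\gamma\ge e(z)+2w$.

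There are at most $K+1$ values of $\gamma$. By Lemma 1, the medians of means have the correct signs in both ranges, except with probability at most

$$C\exp\{-cM_l\min(1,a^2/v_l)\}.\tag{11}$$

The grid contains a point of $(e(z)-3w,\,e(z)-2w]$. Correct signs therefore put the returned value within $3w$ of $e(z)$. The derivation of (11) did not use $a<\Gamma s$. Under that condition $v_l\le Cs^2$, so (10) bounds (11) by $Ce^{-cE_l}$.

A union bound over the $\nu$ anchors completes the proof. ∎

### S.5. Proof of Theorem 1

An update at depth $l$ changes the estimate on its node by at most $\Lambda a_{l-1}$. Thus $\|\widetilde m\|_\infty\le C$ for every sample.

Fix $x\in T_j$ and follow the nodes containing it. If none fails, the error at $x$ is at most $a_{J+J_j}$. If the first failure has depth $l$, the error is at most

$$a_{l-1}+\Lambda\sum_{k\ge l}a_{k-1}\le Ch_l^\alpha.\tag{12}$$

By (6), $E_l\ge(h_l/h_*)^2$. Lemma 6 and (8) now give, for $q<\infty$,

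$$\mathrm E|\widetilde m(x)-m(x)|^q\le a_{J+J_j}^q+C\sum_{l:h_l\ge h_*}h_l^{\alpha q}e^{-c(h_l/h_*)^2}\le C\{h_*^{\alpha q}+(Nb_j)^{-\alpha q/3}\}.$$

Integrating over $T_j$ and summing over $j$ proves the claim for finite $q$.

For $h_l\ge h_\infty$, (6) gives $E_l\ge(h_l/h_\infty)^2\log n$. There are at most $Cn$ nodes. Hence, for a large constant $C_1$,

$$\mathrm P(\text{some node with }h_l\ge C_1h_\infty\text{ fails})\le Cn^{-2}.\tag{13}$$

Outside this event, (8) and (12) give $\|\widetilde m-m\|_\infty\le C\psi_\infty$. The event itself contributes at most $Cn^{-2}$ to the risk. ∎

### S.6. Proof of Theorem 2 and Corollary 1

Fix a nonzero smooth function $\varphi$ with compact support in the open unit ball. Given disjoint balls $B(z_i,\rho_i)\subset\Omega$, consider the signals

$$m(x)=c_3\sum_i\omega_i\rho_i^\alpha\varphi\{(x-z_i)/\rho_i\},\qquad\omega_i\in\{-1,0,1\}.$$

Their Hölder norms of order $\alpha$ are at most $Cc_3$, whatever the radii. They therefore belong to $\mathcal F(\alpha,L)$ for a small fixed $c_3$.

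The first terms of $\psi_q$ and $\psi_\infty$ are Stone's lower bounds, which hold even with access to all the data. To see them here, take of order $\rho^{-3}$ balls of a common radius $\rho$. Changing one coefficient changes the law of the sample by Kullback–Leibler divergence at most $Cn\rho^{2\alpha+3}$. Assouad's lemma with $\rho=ch_*$ gives the bound for finite $q$. Fano's lemma, applied to single bumps with $\rho=ch_\infty$, gives it for $q=\infty$ (Tsybakov 2009, chap. 2).

For the second terms, place $16b_j$ disjoint balls of radius $\rho_j=ctb_j^{-1/3}$ inside each $T_j$, and give all the bumps independent uniform signs. Fix $j$. Condition on the seed, the design, and all responses outside $T_j$. These are independent of the signs in $T_j$. The transcript is now determined by the bits of worker $j$, so $\widehat m$ belongs to a fixed list of at most $2^{b_j}$ functions.

For each function in the list and each ball in $T_j$, choose the sign whose bump is closer to that function in $L_q$ on the ball. By Hoeffding's inequality, fewer than $4b_j$ of these signs are wrong with probability at most $e^{-2b_j}$. Since $2^{b_j}e^{-2b_j}<1/2$, the estimator has at least $4b_j$ wrong signs with probability at least $1/2$.

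On a ball with a wrong sign, the triangle inequality shows that the error is at least the norm of the bump. Averaging over the signs therefore gives

$$\mathrm E\int_{T_j}|\widehat m-m|^q\ge cb_j\rho_j^{\alpha q+3}\ge cN^{-1}(Nb_j)^{-\alpha q/3},\qquad\mathrm E\|\widehat m-m\|_\infty\ge c(Nb_j)^{-\alpha/3}.$$

Sum the first inequality over $j$ and maximize the second. This proves Theorem 2. Corollary 1 follows from Theorems 1 and 2. ∎

### S.7. Proof of Theorem 3

Take $\alpha=d+1$ and $b_j=1$, and define the norm

$$\|g\|_\psi=\big(\|g\|_2^2/\psi_2^2+\|g\|_\infty^2/\psi_\infty^2\big)^{1/2}.$$

Let $\mathcal M_i$ be the class of models with $m\in\mathcal F(d+1,i)$ that satisfy (A1) and (A2) with $c_f=1/i$, $C_\sigma=i$, and $\varsigma=1/i$. These classes increase, and their union contains every model in the theorem.

The lattices $2t\{2^i\mathbb Z^3+(2^{i-1},0,0)\}$, $i\ge1$, are disjoint subsets of $2t\mathbb Z^3$, so they use disjoint sets of workers. For each $i\le n$, run Algorithm 1 on the $i$th lattice with the constants for $\mathcal M_i$. Each worker still sends at most one bit. By Theorem 1, the outputs satisfy $\mathrm E\|\widetilde m_i-m\|_\psi\le K_i$ on $\mathcal M_i$. The constants $K_i$ may be taken nondecreasing, and they depend only on $i,\Omega,\beta,d$.

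Let $\widehat\imath$ be the smallest $i\le n$ such that

$$\|\widetilde m_i-\widetilde m_k\|_\psi\le2^{k+1}K_k\qquad\text{for all }i<k\le n.$$

Suppose that the model lies in $\mathcal M_{i_0}$ and $n\ge i_0$. By Markov's inequality, with probability at least $1-2^{1-i_0}$, we have $\|\widetilde m_k-m\|_\psi\le2^kK_k$ for all $i_0\le k\le n$. On this event, $\widehat\imath\le i_0$ and $\|\widetilde m_{\widehat\imath}-m\|_\psi\le3\cdot2^{i_0}K_{i_0}$. Since $i_0$ can be arbitrarily large, $\|\widetilde m_{\widehat\imath}-m\|_\psi=O_P(1)$. This proves the claim for piecewise polynomial output.

Finally, let $\widehat m$ minimize $\|g-\widetilde m_{\widehat\imath}\|_\psi^2$ over $g\in\mathcal S_d^r(\triangle)$. The minimizer is unique by strict convexity, and

$$\|\widehat m-m\|_\psi\le2\|\widetilde m_{\widehat\imath}-m\|_\psi+\inf_{g\in\mathcal S_d^r(\triangle)}\|g-m\|_\psi.$$

The last term is bounded by (A4), because $\psi_2,\psi_\infty\ge ct^{d+1}$. ∎

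### S.8. Proof of Theorem 4

By Lyapunov's inequality we may assume that $\varsigma\le1/(d+1)$. All the estimators below are bounded, so we may also assume that $n$ is large.

Every worker attached to a lattice point sends $S\,1_G(\bar Z)$ with that point as its target. These bits do not depend on $\alpha$. For any $\alpha\in[\alpha_0,d+1]$, the master can therefore assign the teams afterward and run Algorithm 1 with rule (U) at every depth. Call the result $\widetilde m_\alpha$, and define

$$\|g\|_{(\alpha)}=h_*^{-\alpha}\|g\|_2+h_\infty^{-\alpha}\|g\|_\infty,$$

with $h_*$ and $h_\infty$ evaluated at $\alpha$. We claim that, uniformly over $\alpha$ and $m\in\mathcal F(\alpha,L)$,

$$\mathrm P\{\|\widetilde m_\alpha-m\|_{(\alpha)}>C_2\}\le Cn^{-2}.\tag{14}$$

The condition on $N$ gives $(h_*/t)^3\ge c\log n$ and $s\ge ch_*^\alpha(\log n)^{1/2}$. Consider a depth with $a=a_{l-1}\ge\Gamma s$. There $v_l\le Ca^2(a/s)^\varsigma$, so the exponent in (11) is at least

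$$cM_l(s/a)^\varsigma\ge c(h_*/t)^3(h_l/h_*)^{2-\alpha\varsigma}\ge c(h_l/h_*)\log n.$$

At such depths $h_l/h_*\ge c(\log n)^{1/(2d+2)}$. Hence the probability that any of their nodes fails is at most $Cn^{-2}$. At all other depths, the proof of Lemma 6 applies unchanged. Thus (13) holds, and it gives the supremum-norm part of (14).

For the $L_2$ part, consider the remaining depths, which have $a_{l-1}<\Gamma s$ and $h_l<C_1h_\infty$. Let $F_l$ count the failures at depth $l$. There are at most $Ch_l^{-3}$ nodes at that depth, and their failures are conditionally independent. By Hoeffding's inequality,

$$F_l\le Ch_l^{-3}e^{-cE_l}+h_l^{-2}$$

except with probability $e^{-c/h_l}$. These exceptional probabilities sum to at most $Cn^{-2}$. Outside all the exceptional events, (12) gives

$$\|\widetilde m_\alpha-m\|_2^2\le Ch_*^{2\alpha}+C\sum_lh_l^{2\alpha+3}F_l\le Ch_*^{2\alpha}+Ch_\infty^{2\alpha+1}\le Ch_*^{2\alpha}.$$

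This proves (14).

Let $\mathcal A=\{\alpha_0+i/\log n:i=0,1,\dots\}\cap[\alpha_0,d+1]$. Select the largest $\widehat\alpha\in\mathcal A$ such that

$$\|\widetilde m_{\widehat\alpha}-\widetilde m_{\alpha'}\|_{(\alpha')}\le2C_2\qquad\text{for all }\alpha'\in\mathcal A\text{ with }\alpha'<\widehat\alpha,$$

and return $\widehat m=\widetilde m_{\widehat\alpha}$.

Let $m\in\mathcal F(\alpha,L)$, and let $\bar\alpha$ be the largest grid point not exceeding $\alpha$. Except with probability $Cn^{-2}\log n$, we have $\|\widetilde m_{\alpha'}-m\|_{(\alpha')}\le C_2$ at every grid point $\alpha'\le\bar\alpha$. The norms $\|\cdot\|_{(\alpha')}$ increase with $\alpha'$. On this event, therefore, $\widehat\alpha\ge\bar\alpha$ and $\|\widehat m-m\|_{(\bar\alpha)}\le3C_2$. The rates at $\bar\alpha$ and $\alpha$ differ by a bounded factor, and the exceptional event is negligible because $\widehat m$ is bounded. ∎
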